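# Negative Dependence Bounds the Experimentation Externality by a Factor of $e$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strategic experimentation by any number of players with common payoff parameters, each of whom has a risky arm that is either good or bad. Observations are conditionally i.i.d. and otherwise arbitrary. Call the prior negatively dependent if no set of arms is more likely to be all good than under independence. For such priors, the first-best surplus is at most twice what the players would earn in isolation if the opportunity cost of experimenting were divided by $e$. Every Nash equilibrium at $e$-fold stakes therefore yields at least the first-best surplus of the original stakes. With perfect positive correlation, the required multiplier grows with the number of players. For arbitrary priors, the bound holds with an explicit additive correction, and none of its three constants can be improved. When exactly one arm is good, doubling the stakes makes learning complete in every equilibrium whenever a planner would strictly gain from experimenting at the uniform prior. This factor is also sharp.

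## 1 Introduction

A central finding of the literature on strategic experimentation is that players who learn from one another can give up too early. In Bolton and Harris (1999), Keller, Rady and Cripps (2005) and Keller and Rady (2010, 2015), all risky arms have the same type. Each experiment then benefits everybody, and the gap between its social and private value widens with the number of players.

Klein and Rady (2008) found that rival hypotheses change this conclusion. With two exponential bandits of opposite type, every Markov perfect equilibrium learns the truth whenever efficiency requires it. They asked how far this extends to inconclusive and bad news, to Brownian learning, and to other correlations. The published version (Klein and Rady 2011) adds imperfect negative correlation and a third player, but retains exponential bandits. Behind these extensions lies a basic question: is the informational externality small *because* of negative correlation, whatever the number of players and the nature of the evidence?

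We answer this question in a model with $N$ players, two types of risky arm, arbitrary observation laws and an arbitrary joint prior. Exact efficiency does not survive at this level of generality. We therefore measure the externality by the increase in stakes that compensates for it.

Let $g$ be the expected payoff of a good arm. Write $V(\mu;g)$ for the planner's surplus over playing safe under the prior $\mu$, and $u(p_i;g)$ for the surplus of an isolated player whose arm is good with probability $p_i$. Our main result is that

$$V(\mu;g)\;\le\;\frac2e\sum_{i=1}^N u(p_i;eg)+g\ln C(\mu).$$

Here $C(\mu)$ is the largest factor by which the probability that a set of arms is all good exceeds its value under independence. We call the prior negatively dependent if $C(\mu)=1$. For such priors, pooling all information and coordinating all experiments is worth no more than multiplying the stakes by $e$. The constants $e$ and $2/e$, and the coefficient on $\ln C(\mu)$, are best possible. We work in discrete time and then extend the inequality to Lévy bandits in continuous time.

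Since a player can always ignore the others, the bound applies to every Nash equilibrium. Under negative dependence, any equilibrium at $e$-fold stakes generates at least the planner's original surplus. If negative correlation persists under updating, such an equilibrium also leaves no experiment that this planner would strictly gain from running. If exactly one arm is good and the planner's surplus at the uniform prior is positive, doubling the stakes already forces complete learning. With perfect positive correlation, no multiplier below $N$ gives the surplus guarantee.

The proof does not solve the planner's problem, whose state has up to $2^N-1$ dimensions. It uses the relative entropy of the posterior with respect to the prior. The expected change in this quantity from one experiment depends only on the belief about the arm being used. At the same time, the quantity limits how optimistic all players together can have become. These two facts reduce the problem to inequalities in one variable.

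Comparisons between an optimum and an equilibrium with augmented resources follow Bulow and Klemperer (1996) and Roughgarden and Tardos (2002). Our entropy estimate is the dual form of the Chernoff bound of Panconesi and Srinivasan (1997). Our single-agent formula is of the Wiener–Hopf type used by Darling, Liggett and Taylor (1972) and Kaspi and Mandelbaum (1995). Hörner, Klein and Rady (2022) show that the *best* equilibrium can be efficient in the frequent-action limit when arms share a type and there are no bad-news jumps; we bound *all* equilibria and allow such jumps. Chawla et al. (2020) and Ghuge, Moondra and Singh (2026) give approximation algorithms for a single searcher facing correlated alternatives.

Section 2 presents the model, and Section 3 bounds the planner's surplus. Sections 4 and 5 derive the consequences for equilibrium welfare and long-run learning. Section 6 treats continuous time, and Section 7 concludes. The appendix contains the proofs.

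## 2 The Model

Players $i=1,\dots,N$ act in periods $t=0,1,\dots$ and share a discount factor $\delta\in(0,1)$. Each has a safe arm paying $s>0$ and a risky arm of type $\theta_i\in\{0,1\}$, where $1$ means good. The vector $\theta$ has a common prior $\mu$ with marginals $p_i$.

A use of risky arm $i$ generates an observation, which includes its payoff, with law $F_{\theta_i}$. Observations are independent given $\theta$. The expected payoff is $g\theta_i$, where $g>s$; the laws $F_0\neq F_1$ are otherwise arbitrary. As in Klein and Rady (2008), the *stakes* are $g/s$. We vary them by rescaling risky payoffs, leaving the information unchanged. We speak of *perfect tests* if one observation reveals an arm's type.

Actions and observations are public. Let $\nu_t$ be the posterior at the start of period $t$ and $q_{i,t}$ its marginals. Let $k_{i,t}\in\{0,1\}$ indicate use of the risky arm. Player $i$'s *surplus* is

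$$\mathrm E\sum_{t\ge0}(1-\delta)\delta^t\,k_{i,t}\,(q_{i,t}g-s).$$

The supremum of total surplus over all policies is $V(\mu;g)$. For $N=1$, we write $u(p;g)$.

We measure dependence by

$$C(\mu)=\max_{A}\frac{\mu(\theta_i=1\text{ for all }i\in A)}{\prod_{i\in A}p_i}\;\ge\;1,$$

where $A$ ranges over the sets with a positive denominator. The prior is *negatively dependent* if $C(\mu)=1$, that is, if

$$\mu(\theta_i=1\text{ for all }i\in A)\le\prod_{i\in A}p_i\qquad\text{for all }A. \tag{1}$$

Section 5 uses a stronger property. The prior is *Rayleigh* if types are pairwise non-positively correlated under every distribution proportional to $\mu(\theta)\prod_i z_i^{\theta_i}$ with all $z_i>0$ (Wagner 2008; Borcea, Brändén and Liggett 2009). Thus no evidence about individual arms can create positive correlation. Examples are independent types, two non-positively correlated types, any prior with at most one good arm, and a uniformly drawn set of good arms of given size.

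## 3 The Planner's Problem

We begin with a single agent. Let $\ell,\ell_1,\ell_2,\dots$ be independent likelihood ratios of good to bad, with observations drawn from $F_0$. Conclusive good news is allowed, so $\mathrm E\ell$ may be below one. Let $T$ be independent of them, with $\Pr(T\ge n)=\delta^n$. Define

$$U=\min_{0\le n\le T}\ \ell_1\cdots\ell_n\in[0,1],\qquad \gamma=\frac1{\mathrm EU}\ge1,\qquad v_c(q)=\gamma\,\mathrm E\big(qU-c(1-q)\big)^+ .$$

**Lemma 3.1** *The single-agent surplus is $u(q;g)=(g-s)\,v_{c^*}(q)$, where $c^*=\frac{s}{\gamma(g-s)}$. It is positive if and only if $\frac q{1-q}>c^*$.*

The planner can secure $\sum_i u(p_i;g)$ by treating the arms separately. Our main result limits how much more is possible.

**Proposition 3.2 (Bound on the first best)** *For every number of players, prior, discount factor and pair of observation laws,*

$$V(\mu;g)\le\frac2e\sum_{i=1}^N u(p_i;eg)+g\ln C(\mu). \tag{2}$$

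The quantity $u(p;eg)/e$ is the single-agent surplus when the good arm pays $g$ and the safe arm pays $s/e$. This gives the formulation in the abstract. In particular, if the prior is negatively dependent and nobody would gain from experimenting alone at $e$-fold stakes, then stopping is efficient.

A heuristic calculation explains the constant. Take perfect tests and a small common marginal $p$. Suppose the planner could always locate an arm that is good with probability $\beta p$. A typical history with $n$ successes contains about $n/(\beta p)$ failures, so its probability is about $(\beta p)^ne^{-n}$. This history certifies $n$ particular arms as good, so by (1) its probability is at most $p^n$. This requires $\beta\le e$.

**Proposition 3.3 (Sharpness)** *The following statements hold already for perfect tests.*

*(i) For every $\kappa\in[1,e)$, there is an instance with a negatively dependent prior in which $u(p_i;\kappa g)=0$ for all $i$ but $V(\mu;g)>0$.*

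*(ii) Over instances with negatively dependent priors, $V(\mu;g)/\sum_iu(p_i;eg)$ comes arbitrarily close to $2/e$.*

*(iii) Over instances with $u(p_i;eg)=0$ for all $i$, $V(\mu;g)/(g\ln C(\mu))$ comes arbitrarily close to $1$.*

*(iv) If (1) is required only for sets of at most $n$ arms, for any fixed $n$, then instances as in (i) exist for every $\kappa\ge1$.*

By (iv), pairwise non-positive correlation in the prior places no bound on the externality. In the examples, the identities of the good arms found so far tell the planner where to look next.

## 4 The Strategic Problem

We consider Nash equilibria in behavior strategies, with no Markov or symmetry restriction. Equilibria exist because this is a discounted stochastic game with finite action sets (Mertens and Parthasarathy 2003). Beliefs form a bounded martingale and so converge to a limit $\nu_\infty$, with marginals $q_{i,\infty}$.

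The first part of the following lemma is the counterpart of Lemma 5.1 in Klein and Rady (2008).

**Lemma 4.1** *In any Nash equilibrium, player $i$'s continuation surplus in period $t$ is almost surely at least $u(q_{i,t};g)$. Moreover, almost surely, $q_{i,\infty}=\theta_i$ or $u(q_{i,\infty};g)=0$.*

Applying the lemma at $t=0$ and using (2) gives the first part of the next result. The second follows from Proposition 3.3(i), because playing safe forever is a Nash equilibrium when all single-agent surpluses vanish.

**Proposition 4.2 (Equilibrium welfare)** *If $\mu$ is negatively dependent, every Nash equilibrium of the game with good payoff $eg$ has total surplus at least $\frac e2V(\mu;g)$. With any multiplier $\kappa\in[1,e)$ in place of $e$, no positive fraction of $V(\mu;g)$ can be guaranteed.*

The guarantee uses only a player's option to act alone from the outset. It therefore also holds when the other players' payoffs or actions are unobservable.

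For comparison, let all arms have the same type, with perfect tests and $p\kappa g=(1-\delta)s$. Nobody gains from experimenting alone at the payoff $\kappa g$. A planner facing the payoff $g$ can test one arm and, if it is good, use all of them. This earns at least $p[\delta N(g-s)-\kappa g]$. For $\delta$ near one and $g/s$ large, no multiplier below $N$ suffices.

## 5 Complete Learning

Under a Rayleigh prior, every posterior is negatively dependent. We can then apply Proposition 3.2 at the belief where equilibrium learning ends.

**Proposition 5.1 (No valuable experiment remains)** *Let $\mu$ be Rayleigh. In any Nash equilibrium of the game with good payoff $eg$, almost surely,*

$$V(\nu_\infty;g)=(g-s)\,\#\{i:q_{i,\infty}=1\}.$$

A planner with the original stakes who inherited the players' knowledge could thus do no better than to use the arms already known to be good.

We next consider $N\ge2$ rival hypotheses of which exactly one is true. Learning is *complete* if beliefs converge to the truth almost surely.

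**Proposition 5.2 (Complete learning at doubled stakes)** *Consider priors under which exactly one arm is good.*

*(i) Suppose that $V(\mu;g)>0$ for the uniform prior $\mu$. Then, with good payoff $2g$, learning is complete in every Nash equilibrium from every such prior.*

*(ii) For every $\kappa\in[1,2)$, there is an instance in which every efficient policy at payoff $g$ yields complete learning from every such prior, while playing safe forever is a Nash equilibrium at payoff $\kappa g$ under the uniform prior.*

For two exponential bandits, Klein and Rady (2008) need no increase in stakes at all. They note that downward jumps in beliefs could make one player's experiment valuable to the other even at the single-agent cutoff. Proposition 5.2 shows that this can indeed separate equilibrium from efficient learning. It also shows that the worst case, over all observation laws and numbers of players, is a factor of two.

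## 6 Continuous Time

Let risky payoffs now follow type-dependent Lévy processes, independent given $\theta$, with mean $g\theta_i$ per unit of time. The discount rate is $r>0$.

A policy specifies the cumulative time $K_i(t)$ spent on each risky arm. Each $K_i$ starts at zero, is non-decreasing and is $1$-Lipschitz. Policies are non-anticipating in the multiparameter sense of Mandelbaum (1987): the event $\{K_i(t)\le\tau_i\text{ for all }i\}$ is determined by the first $\tau_i$ units of each payoff path and an independent randomization. Player $i$'s surplus is $\mathrm E\int_0^\infty re^{-rt}(g\theta_i-s)\,dK_i(t)$.

**Proposition 6.1 (Lévy bandits)** *Inequality (2) holds for the continuous-time values of the planner and the single agent.*

This covers Brownian learning, inconclusive Poisson news, breakdowns and their combinations. The surplus guarantee in Proposition 4.2 follows for any continuous-time equilibrium that gives each player at least the single-agent value.

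## 7 Conclusion

Under negative dependence, a fixed increase in stakes outweighs the entire informational externality. The factor is $e$, regardless of the number of players, their patience and the form of the evidence.

Our results compare economies with different stakes. They do not assert that equilibrium approximates the first best at equal stakes, which Proposition 3.3(i) shows to be false in general. We have also not determined the best multiplier for Rayleigh priors; our results place it between $2$ and $e$. Finally, the proof relies on each arm having two types, and the case of richer type spaces remains open.

## Appendix

For a function $h$ on $[0,1]$, let $Bh(q)$ be the expectation of $h$ at the posterior that results from one observation on an arm with current belief $q$. Put

$$f_c(q)=q-\gamma c(1-q),\qquad \pi(x,y)=\mathrm E(y-xU)^+,\qquad \pi_c(q)=\pi\big(q,c(1-q)\big).$$

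Then $v_c=f_c+\gamma\pi_c$ and $qg-s=(g-s)f_{c^*}(q)$.

### Proof of Lemma 3.1

With probability $1-\delta$ we have $T=0$ and $U=1$. Otherwise $U$ is distributed as $\min\{1,\ell U\}$. Hence

$$\pi(x,y)=(1-\delta)(y-x)^++\delta\,\mathrm E\big(y-x\min\{1,\ell U\}\big)^+\ \ge\ \delta\,\mathrm E\,\pi(x\ell,y), \tag{A.1}$$

with equality if $x\ge y$. Since $\pi$ is homogeneous of degree one and vanishes at $y=0$, Bayes' rule gives $B\pi_c(q)=\mathrm E\,\pi(q\ell,c(1-q))$. Therefore

$$\delta B\pi_c\le\pi_c, \tag{A.2}$$

with equality when the odds $q/(1-q)$ are at least $c$.

It follows that $(1-\delta)f_c+\delta Bv_c\le v_c$, with equality at those odds. At lower odds $v_c=0$. So $v_c$ is the unique bounded solution of the Bellman equation $v=\max\{\delta v,\ (1-\delta)f_c+\delta Bv\}$. Positivity above the cutoff follows from $\Pr(U=1)>0$. ∎

### Two Auxiliary Results

**Lemma A.1** *For $y>0$, we have $\gamma\,\mathrm E[U;\,U\le y]\le\min\{1,y\}$.*

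*Proof.* Only the case $y<1$ needs an argument. On $\{U\le y\}$, the product of likelihood ratios first falls to $y$ or below at some date $n\le T$. Because $T$ is memoryless, $U$ then equals this product times an independent copy of $U$. So $\mathrm E[U;\,U\le y]\le y\,\mathrm EU$. ∎

Let $\mathrm{KL}$ denote relative entropy, and let $H(q)=q\ln q+(1-q)\ln(1-q)$. For $0<p<1$, define

$$d_p(q)=\sup_{\xi\ge0}\big\{\xi q-\ln(1-p+pe^\xi)\big\}.$$

This equals $0$ for $q\le p$, and $q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$ for $q>p$.

**Lemma A.2** *If all $p_i\in(0,1)$ and $\nu$ has marginals $q_i$, then $\mathrm{KL}(\nu\|\mu)+\ln C(\mu)\ge\sum_i d_{p_i}(q_i)$.*

*Proof.* For $\xi_i\ge0$, the expansion of $\prod_i\big(1+(e^{\xi_i}-1)\theta_i\big)$ has non-negative coefficients. Hence

$$\mathrm E_\mu e^{\xi\cdot\theta}\le C(\mu)\prod_i(1-p_i+p_ie^{\xi_i}).$$

Insert this into Gibbs' inequality $\mathrm{KL}(\nu\|\mu)\ge\xi\cdot q-\ln\mathrm E_\mu e^{\xi\cdot\theta}$ and optimize over $\xi$. ∎

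### Proof of Proposition 3.2

An arm of known type conveys no information and contributes $p_i(g-s)\le\frac2eu(p_i;eg)$. Removing it leaves $C(\mu)$ unchanged. We may therefore assume that $0<p_i<1$ for all $i$.

Define $b>0$ by $(1+b)\ln(1+b)=c^*$, and set

$$a=b/e,\qquad \alpha=1/(1+b),\qquad f=f_{c^*}.$$

*Step 1: Two mixtures of single-agent values.* Define the continuous convex functions

$$\Phi=\gamma\int_0^b\pi_c\,\frac{dc}{c(1+c)},\qquad \psi=\alpha\int_a^b v_c\,\frac{dc}c\ \ge 0 .$$

By (A.2), $B\pi_c-\pi_c\le(1-\delta)B\pi_c$. We also have

$$\gamma B\pi_c(q)=Bv_c(q)-q+\gamma c(1-q)\qquad\text{and}\qquad \gamma B\pi_c(q)\le\gamma c(1-q).$$

Split the density $\frac1{c(1+c)}$ on $(0,b)$ into $\frac\alpha c\mathbf 1_{\{a<c<b\}}$ and a non-negative remainder. Apply the identity to the first part, which has mass $\alpha$, and the inequality to the remainder. As $\int_0^b\frac{dc}{1+c}=\alpha c^*$, we obtain

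$$B\Phi-\Phi\le(1-\delta)(B\psi-\alpha f). \tag{A.3}$$

*Step 2: Curvatures.* For $h$ continuous on $[0,1]$, write $\tilde h(x)=(1+x)\,h\big(\frac x{1+x}\big)$ for $x\ge0$. Then $h$ is convex if and only if $\tilde h$ is. We have $\tilde\pi_c(x)=\mathrm E(c-xU)^+$ and $\tilde v_c(x)=\gamma\mathrm E(xU-c)^+$.

Substitute $c=zU$ on $\{U>0\}$ in the integrals defining $\Phi$ and $\psi$. This shows that $\tilde\Phi$ and $\tilde\psi$ have locally absolutely continuous derivatives on $(0,\infty)$. Almost everywhere,

$$\tilde H''(x)=\frac1{x(1+x)},\qquad \tilde\Phi''(x)=\frac\gamma x\,\mathrm E\Big[\frac U{1+xU};\,xU<b\Big],\qquad \tilde\psi''(x)=\frac{\alpha\gamma}x\,\mathrm E[U;\,a<xU<b].$$

Thus $\tilde\psi''\le\tilde\Phi''$. By Lemma A.1,

$$\tilde\psi''(x)\le\frac{\min\{1,b/x\}}{x(1+b)}\le\tilde H''(x).$$

Let $\omega=(\tilde H''-\tilde\Phi'')^+$. Since $\tilde\Phi''(x)\ge\tilde H''(x)\,\gamma\mathrm E[U;\,xU<b]$ and $\gamma \mathrm EU=1$, the function $\omega$ vanishes below $b$. Moreover,

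$$\omega+\tilde\psi''\le\tilde H'',\qquad x\,\omega(x)\le\alpha\gamma\,\mathrm E[U;\,xU\ge b]. \tag{A.4}$$

*Step 3: A convex correction for each player.* Let $o_i=p_i/(1-p_i)$, and define

$$\chi(q)=\int_b^\infty\big(q-x(1-q)\big)^+\omega(x)\,dx,\qquad \chi_i(q)=\chi(q)-\big[\tilde\chi'(o_i)+\tilde\psi'(o_i)\big]\,q .$$

As $\omega$ is integrable, $\chi_i$ is continuous and convex on $[0,1]$, with $\tilde\chi_i''=\omega$. We claim that

$$\chi_i+\psi\le d_{p_i}, \tag{A.5}$$

$$B(H-\chi_i)-(H-\chi_i)\le(1-\delta)(B\psi-\alpha f), \tag{A.6}$$

$$-\chi_i(p_i)\le2\alpha\,v_a(p_i). \tag{A.7}$$

The convex function $\tilde\chi_i+\tilde\psi$ vanishes at $0$ and has zero derivative at $o_i$. It is therefore non-positive on $[0,o_i]$. Beyond $o_i$, its second derivative is at most $\tilde H''=\tilde d_{p_i}''$ by (A.4). Since $\tilde d_{p_i}$ and its derivative vanish at $o_i$, (A.5) follows.

The function $\Phi-H+\chi_i$ is convex by the definition of $\omega$. Jensen's inequality and (A.3) then give (A.6).

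For (A.7), put $Y=o_iU$. Using (A.4),

$$-\tilde\chi_i(o_i)=o_i\tilde\psi'(o_i)+\int_0^{o_i}x\,\omega(x)\,dx\ \le\ \alpha\gamma\,\mathrm E\Big[Y\min\{\ln^+(Y/a),1\}+(Y-b)^+\Big].$$

As a function of $Y$, the bracket vanishes on $[0,a]$ and has slope at most $2$. The right-hand side is therefore at most $2\alpha\tilde v_a(o_i)$, which proves (A.7).

*Step 4: Verification.* For a posterior $\nu$ with marginals $q_i$, define

$$\Psi(\nu)=\mathrm{KL}(\nu\|\mu)+\ln C(\mu)-\sum_i\chi_i(q_i).$$

Posteriors are absolutely continuous with respect to $\mu$, so $\Psi$ is bounded. Lemma A.2 and (A.5) give

$$\Psi(\nu)\ge\sum_i\psi(q_i)\ge0. \tag{A.8}$$

Consider one observation on arm $i$. It leaves the conditional laws of $\theta$ given $\theta_i$ unchanged. By the chain rule, $\mathrm{KL}(\nu\|\mu)$ is $H(q_i)$ plus an affine function of $q_i$ whose coefficients depend on $\nu$ only through those laws. Its expected increase is therefore $BH(q_i)-H(q_i)$. For $j\ne i$, the expectation of $\chi_j(q_j)$ does not fall, because $\chi_j$ is convex and $q_j$ is a martingale. By (A.6), the expected increase in $\Psi$ is at most

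$$(1-\delta)\big(B\psi(q_i)-\alpha f(q_i)\big).$$

Now fix any policy, and reveal the observations of period $t$ one at a time. Let $\mathrm E_t$ condition on the history and the actions chosen in that period. Since $f$ is affine and $\psi$ is convex, summing over the arms in use yields

$$\mathrm E_t\Psi(\nu_{t+1})-\Psi(\nu_t)\le(1-\delta)\sum_ik_{i,t}\big[\mathrm E_t\psi(q_{i,t+1})-\alpha f(q_{i,t})\big].$$

By (A.8), this implies

$$\alpha(1-\delta)\sum_ik_{i,t}f(q_{i,t})+\delta\,\mathrm E_t\Psi(\nu_{t+1})\le\Psi(\nu_t).$$

Iterating and using (A.7), we find

$$V(\mu;g)\le\frac{g-s}\alpha\,\Psi(\mu)\le 2(g-s)\sum_iv_a(p_i)+(g-s)(1+b)\ln C(\mu). \tag{A.9}$$

*Step 5: The constants.* Taylor's theorem gives $b\le c^*\le b(1+b/2)$. The first inequality and $\gamma\ge1$ imply $(g-s)(1+b)\le g$. The second implies $1/b\le1/c^*+1/2$, so

$$\frac1a\le\frac e{c^*}+\frac e2\le\frac e{c^*}+\gamma(e-1)=\frac{\gamma(eg-s)}s .$$

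Thus $a$ is at least the single-agent cutoff odds for the payoff $eg$. By Lemma 3.1, $v_a\le u(\cdot\,;eg)/(eg-s)$. As $(g-s)/(eg-s)\le1/e$, inequality (A.9) gives (2). ∎

### Proof of Proposition 3.3

*The prior.* Fix positive integers $K\le m<M$, $R_0$, $R_1$ and $\Lambda$. Put $\beta=M/m$, $R=R_0+R_1$ and $D=\binom Mm$.

Arms are divided into $R$ stages of $M$ cells each. We call the first $R_0$ stages *open* and the rest *coded*. Every arm carries a label in $(\mathbb Z/D\mathbb Z)^R$. An open cell contains one arm for each label, and a coded cell contains $\Lambda$ arms for each label. Index the $m$-element subsets of $\{1,\dots,M\}$ by $\mathbb Z/D\mathbb Z$.

Types are drawn stage by stage. In an open stage, all cells are *eligible*. In a coded stage $j$, add up the labels of all good arms in earlier stages. The $j$th coordinate of the sum indexes the $m$ eligible cells. In either case, draw $K$ distinct eligible cells uniformly, and then one arm uniformly from each. These arms are good, and the others in the stage are bad.

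Each eligible set in a coded stage is uniformly distributed. A coded arm is therefore good with probability $p=K/(M\Lambda D^R)$, and an open arm with probability $\Lambda p$.

*Its dependence coefficient.* Write $(n)_k$ for the falling factorial, and let

$$\sigma_0=\frac{K!}{(M)_K}\Big(\frac MK\Big)^K\le1,\qquad \sigma_1=\frac{K!}{(m)_K}\Big(\frac MK\Big)^K .$$

Take a set $A$ that is all good with positive probability. It has $n_j\le K$ arms in stage $j$, all in distinct cells. Let $J$ be the first stage with $n_J<K$, or $J=R+1$ if there is none.

Let $\rho_j$ be the probability that the stage-$j$ part of $A$ is good given that its earlier parts are, divided by the product of the marginals of that part. We bound these factors in three cases.

- If $j<J$, then $\rho_j\le\sigma_0$ in an open stage and $\rho_j\le\sigma_1$ in a coded stage.
- If $j=J$, then $\rho_j\le1$ in an open stage and $\rho_j\le\beta^K$ in a coded stage. This uses $(K)_k/(n)_k\le(K/n)^k$ for $n\ge K$.
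- If $j>J$, then $\rho_j\le1$. Indeed, stage $J$ contains a good arm outside $A$; take the one in the lowest-numbered cell. The $j$th coordinate of its label is uniform and has no bearing on the conditioning event or on the other labels before stage $j$. So the cells drawn in stage $j$ are conditionally a uniform $K$-subset of all $M$ cells.

If $J\le R_0$, every factor is at most one. Multiplying the factors in the remaining case gives

$$C(\mu)\le\max\Big\{1,\ \beta^K\sigma_0^{R_0}\max\{1,\sigma_1\}^{R_1}\Big\}. \tag{A.10}$$

Sets with fewer than $K$ arms have $J=1$ and so always satisfy (1).

Given a rational $\beta>1$ and $\varepsilon\in(0,1)$, Stirling's formula lets us choose $K$ large, and then $m$ large, so that

$$\ln\sigma_0\le-K(1-\varepsilon),\qquad \ln\sigma_1\le K\eta,\qquad\text{where }\eta=\ln\beta-1+\varepsilon .$$

*Payoffs.* With perfect tests, $u(q;g)=\big(q(g-s)-(1-\delta)s(1-q)\big)^+$. Given $\kappa\ge1$, set

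$$s=1,\qquad 1-\delta=\sqrt p,\qquad g=\frac1{\kappa\sqrt p}. \tag{A.11}$$

Then $u(p;\kappa g)=0$, and testing a bad arm costs at most $\kappa pg$.

Let $R_1\to\infty$ with $K,m,M,\Lambda$ fixed. Since $p\le2^{-R}$, we have $g\to\infty$ and $\delta^R\to1$. The planner can test the eligible cells of one stage per period and keep using every good arm. This takes $K/(\Lambda p)$ tests in an open stage and $K/(\beta p)$ tests in a coded one. Therefore

$$\frac{V(\mu;g)}{gK}\ge R_0\Big(1-\frac\kappa\Lambda\Big)+R_1\Big(1-\frac\kappa\beta\Big)-o(R). \tag{A.12}$$

(i) Take $\Lambda=1$, $\kappa<\beta<e$, and $\varepsilon$ small enough that $\eta<0$. Fix $R_0\ge\ln\beta/(1-\varepsilon)$. Then $C(\mu)=1$ by (A.10), and (A.12) is eventually positive.

(ii) Take $\kappa=e<\beta$ and $R_0=\lceil(\eta R_1+\ln\beta)/(1-\varepsilon)\rceil$. Again $C(\mu)=1$. Only open arms contribute to $\sum_iu(p_i;eg)$, so this sum is at most $egKR_0$. For large $\Lambda$, the ratio in question has lower limit at least

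$$\frac1e\Big[1-\frac e\Lambda+\frac{(1-\varepsilon)(1-e/\beta)}\eta\Big].$$

This tends to $2/e$ as $\Lambda\to\infty$, $\varepsilon\to0$ and then $\beta\downarrow e$.

(iii) Take $\kappa=e<\beta$ and $\Lambda=R_0=1$. By (A.10), $\ln C(\mu)\le K(\ln\beta+\eta R_1)$. So $V/(g\ln C)$ has lower limit at least $(1-e/\beta)/\eta$. This tends to $1$ as $\varepsilon\to0$ and then $\beta\downarrow e$.

(iv) Take $K>n$, $\beta>\kappa$ and $\Lambda=R_0=1$, and apply (A.12). ∎

### Proof of Lemma 4.1

From period $t$ on, player $i$ can follow the single-agent policy for the belief $q_{i,t}$, using only her own subsequent observations. This earns $u(q_{i,t};g)$ whatever the others do. If her continuation surplus were lower on an event of positive probability, switching on that event would be a profitable deviation.

Let $\mathcal F_t$ be the public history, and let $A_n$ be the event that she plays risky in some period $t\ge n$. For $t\ge n$, the first part gives $u(q_{i,t};g)\le g\Pr(A_n\mid\mathcal F_t)$. Let $t\to\infty$, using Lévy's zero–one law, and then let $n\to\infty$. We find that $u(q_{i,\infty};g)=0$ unless she plays risky infinitely often. In that case, her observations identify $\theta_i$ by the law of large numbers. ∎

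### Proof of Proposition 5.1

We first show that a Rayleigh distribution satisfies (1). Suppose that $A$ is all good with positive probability, and let $i\notin A$. Tilt the distribution with $z_j=z$ on $A$ and $z_j=1$ elsewhere. The derivative of the $i$th marginal with respect to $\ln z$ is $\sum_{j\in A}\mathrm{Cov}(\theta_i,\theta_j)\le0$. Letting $z\to\infty$ gives $\mu(\theta_i=1\mid A\text{ all good})\le p_i$. Induction on $|A|$ yields (1).

By Bayes' rule, every posterior is a tilt of $\mu$ or a limit of tilts. Tilts are again Rayleigh, and (1) is preserved under limits. So $\nu_\infty$ satisfies (1), as does its restriction to the arms with $0<q_{i,\infty}<1$.

By Lemma 4.1, these arms have $u(q_{i,\infty};eg)=0$. By Proposition 3.2, the planner obtains no surplus from them. The remaining arms have known types and convey no information. ∎

### Proof of Proposition 5.2

(i) We first show that $c^*\ge2/(N-1)$ implies $V=0$ at the uniform prior. Under this condition, the total flow surplus divided by $g-s$ is at most

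$$\frac1{N-1}\sum_{i<j}\big[k_i(q_i-2\gamma q_j)+k_j(q_j-2\gamma q_i)\big].$$

We bound each pair's term separately, using a function modeled on Whittle's (1980) formula for the value of a bandit problem. Write $x=q_i$ and $y=q_j$. With $U'$ an independent copy of $U$, let

$$\phi(x,y)=\mathrm E\min\{xU,yU'\},\qquad \phi_0=\phi(1,1),\qquad \Pi(x,y)=x+y-\frac{2\phi(x,y)}{\phi_0}.$$

Note that $\phi_0\ge\mathrm E[UU']=\gamma^{-2}$. The function $\phi$ is concave, symmetric and homogeneous of degree one. Hence $\Pi$ is convex, $\Pi(x,x)=0$, and $0\le\Pi\le x+y$.

An observation on a third arm multiplies $x$ and $y$ by a common factor with mean one. It therefore leaves the expectation of $\Pi$ unchanged.

For an observation on arm $i$, consider

$$w(x,y)=\frac2{\phi_0}\,\mathrm E\,\pi(x,yU')=\Pi(x,y)-x-y+\frac{2y}{\gamma\phi_0}.$$

Let $w^+$ and $\Pi^+$ denote expected values after the observation. Bayes' rule gives $w^+=\mathrm E\,w(x\ell,y)$, so (A.1) implies $w^+-w\le(1-\delta)w^+$. Since $\Pi-w$ is linear and $2/(\gamma\phi_0)\le2\gamma$,

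$$\Pi^+-\Pi+(1-\delta)(x-2\gamma y)\le(1-\delta)(\Pi^+-y).$$

The symmetric inequality holds for arm $j$.

Reveal a period's observations one at a time. Let $\bar\Pi$ be the expected value of $\Pi$ at the end of the period. By convexity,

$$\bar\Pi-\Pi+(1-\delta)\big[k_i(x-2\gamma y)+k_j(y-2\gamma x)\big]\le(1-\delta)\big[k_i(\bar\Pi-y)+k_j(\bar\Pi-x)\big].$$

As $0\le\bar\Pi\le x+y$, the right-hand side is at most $(1-\delta)\bar\Pi$. Iterating bounds the pair's expected discounted total by $\Pi(\frac1N,\frac1N)=0$. Hence $V=0$.

The hypothesis of (i) thus implies $c^*<2/(N-1)$. At the payoff $2g$, the cutoff odds are at most $c^*/2<1/(N-1)$. So $u(q;2g)>0$ for $q\ge1/N$. On every path, some player has $q_{i,\infty}\ge1/N$. Lemma 4.1 then gives $q_{i,\infty}=\theta_i=1$ almost surely.

(ii) Choose an integer $R$ with $\kappa(R+1)<2R$, and let $N$ be a large multiple of $R$. Take perfect tests and the parameters (A.11) with $p=1/N$. Then $u(1/N;\kappa g)=0$, so playing safe forever is an equilibrium at payoff $\kappa g$ under the uniform prior.

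At any belief, the planner can order the arms by decreasing probability and test them in batches of $N/R$ until the good one is found. The expected number of batches is at most $(R+1)/2$. Hence

$$V\ge\delta^R(g-1)-\kappa g\,\frac{R+1}{2R},$$

which is positive for large $N$. An efficient policy therefore has continuation surplus bounded away from zero. This surplus is at most $g$ times the conditional probability that the good arm is ever used. By Lévy's zero–one law, that arm is used, and so identified, almost surely. ∎

### Proof of Proposition 6.1

Fix $\Delta>0$. Consider the discrete model with $\delta=e^{-r\Delta}$ in which an observation is a payoff path of length $\Delta$. Every policy in this model is feasible in continuous time.

Conversely, take a continuous-time policy $K$. Define a discrete policy $\hat K$ that uses arm $i$ in the period starting at $t$ if and only if $\hat K_i(t)<K_i(t)+\Delta$. By induction, $K_i\le\hat K_i\le K_i+2\Delta$ at all times. The first inequality ensures that the discrete planner always has the data needed to compute $K(t)$.

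Integration by parts shows that the two total surpluses differ by at most $2Ngr\Delta$. The discrete values $V$ and $u$ therefore converge to their continuous-time counterparts as $\Delta\to0$. The constants in (2) do not depend on $\Delta$, so the inequality passes to the limit. ∎
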